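# Artifact-Proof Alignment of Language Models via Response-to-Prompt Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a reward model amplifies whatever it favors, including artifacts such as length and flattery. Lu et al. (2026) proposed to counter unnamed artifacts with a decoder that reconstructs the prompt from the response. We determine what such a decoder can guarantee, and at what cost. We construct an inference-time rule under which every prompt-free feature of the response keeps *exactly* its base-model distribution. This holds for any decoder with computable importance weights, however inaccurate it is. The rule comes within ε of the best improvement that any policy with KL budget $D$ can guarantee against prompt-free reward biases. It makes $We^{O(D/\varepsilon)}$ expected calls, where $W$ measures how well the decoder covers the true prompt posterior. A lower bound shows that this is optimal up to the constant in the exponent. We also prove that decoding is necessary: a rule that can only draw random prompts, and whose reward is confined to on-topic responses, needs exponentially many draws in the information that a response carries about its prompt.

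## 1 Introduction

Language models are commonly aligned by fitting a reward model to human comparisons and then optimizing it (Christiano et al., 2017; Ouyang et al., 2022).

However, the fitted reward also responds to features of the response that have nothing to do with the prompt, and optimization amplifies them. A known artifact such as length can be removed separately (Chen et al., 2024), but doing so can redirect the pressure to another artifact (Lamparth et al., 2026). A defense should therefore cover artifacts that nobody has named.

CARP (Lu et al., 2026) suggests a route. It trains a response-to-prompt decoder and shifts the reward by the reconstruction error, called the Semantic Alignment Score (SAS). Its theory assumes additive sub-Gaussian artifacts and a Top-K margin, and its prediction bound keeps an artifact term that does not shrink with more data. The theory also concerns the decoder's output, so it leaves open what happens to the responses selected by optimization. Section 4 shows that the shifted reward can be fully hacked even when the decoder is perfect.

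Protecting the selected responses is difficult. To defeat every prompt-free bias, a policy must leave the overall distribution of responses unchanged, and can gain only by matching responses to prompts better. This is one constraint for each possible response. Each constraint involves the whole population of prompts, while the policy sees one prompt at a time.

We resolve this by using the decoder to find the *other prompts that compete for a response*. The contributions are as follows.

- **Exact suppression with near-optimal reward.** We give a rule that shifts no prompt-free artifact and is nearly minimax optimal. It needs no artifact labels, counterfactual rewrites or latent-variable model (Theorem 1 and Corollary 1).
- **Necessity of decoding.** On every instance, the on-topic gain of any such rule is at most its number of draws times the decoder's hit rate (Theorem 2 and Corollary 3).
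- **Optimal cost.** The query complexity of the problem is $We^{\Theta(D/\varepsilon)}$ (Corollary 2).

## 2 Related Work

**Reward Hacking.** Huang et al. (2025) show that the optimal regret of inference-time alignment is of order $\sqrt{\text{coverage}}$ times the root-mean-square reward error. Against comparators that shift no artifact, our bound removes the prompt-free part of that error.

**Causal Solutions.** RRM (Liu et al., 2025) augments preference data with responses to other prompts. Mao et al. (2025) separate the prompt-free and prompt-related parts of a reward. Ng et al. (2025) and Yang et al. (2026) prove identifiability under assumptions on latent factors. Our guarantee instead concerns the output distribution after optimization.

**Distribution-Preserving Sampling.** Improving an objective while preserving a distribution is the idea behind replica–surrogate matching (Hartline et al., 2011). Dughmi et al. (2017) combine it with Bernoulli factories, including the exponential coins and races used below. Those constructions draw competitors from the prior, which Corollary 3 shows to be exponentially costly in our setting.

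The closest algorithm is that of Cohen and Roghani (2026). It computes unweighted bipartite matchings locally with $\Delta^{O(1/\varepsilon)}$ queries in graphs of degree $\Delta$. Sampling extragradient iterates exactly, by a recursion with constant branching, is their idea, and they also round by capping sampled proposals. We use a different iteration, which allows rewards and infinite degrees and whose exponent is a relative entropy. The last point matters: a KL budget controls density ratios only at the level $e^{D/\varepsilon}$, so a degree-type bound would have exponent $D/\varepsilon^2$.

We also borrow the mirror-prox analysis (Nemirovski, 2004; Cohen et al., 2021) and conditional importance resampling (Andrieu et al., 2010). Our last step, completing a partial coupling, follows Altschuler et al. (2017). Lee (2026) performs that completion by rejection, and proves a related search lower bound for sample-only maximal couplings.

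## 3 Artifact-Neutral Alignment

### 3.1 Prompt-Free Artifacts

**Setup.** Prompts and responses range over countable sets, and logarithms are natural.

- **Base model:** $P(x,y)=\mu(x)\pi(y\mid x)$, where $\mu$ is the prompt distribution.
- **Response code:** a map $u=u(y)$, with law $\nu$ under $P$. An *artifact* is any function of $u$. The identity code $u=y$ covers every prompt-free feature.
- **Reward model:** any function $r(x,y)\in[0,1]$.
- **Policy:** a joint law $\rho$ with prompt marginal $\mu$. Its reward is $J(\rho)=\mathbb E_\rho r$. Its *drift* is $d(\rho)=\mathrm{TV}(\rho_u,\nu)$, where $\rho_u$ is its law of the code.

Suppose the true reward is $r-a(u)$ for an unknown bias $a$ with values in $[0,1]$. The improvement over the base model that $\rho$ can guarantee is

$$G(\rho)=\min_a\big\{\mathbb E_\rho[r-a]-\mathbb E_P[r-a]\big\}=J(\rho)-J(P)-d(\rho).$$

**Definition 1 (Neutrality).** A policy is *neutral* if $d(\rho)=0$.

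A neutral policy preserves the joint distribution of all artifacts. Its true improvement equals its measured improvement for every bias $a$.

### 3.2 Decode-and-Match

**Definition 2 (Prompt Decoder).** A *decoder* assigns to each code $u$ a distribution $q(\cdot\mid u)$ on pairs $\omega=(x,y)$, positive on the support of $P(\cdot\mid u)$. We can sample from it, and we can evaluate

$$w_u(\omega)=P(\omega\mid u)/q(\omega\mid u)$$

up to a positive factor depending only on $u$. On the support of $P$, write $w(x,y)=w_{u(y)}(x,y)$.

For the identity code, the decoder only has to propose a prompt. Any score $s\ge0$, such as a multiple of SAS, defines a decoder:

$$q_\mu(x\mid y)\propto\mu(x)e^{-s(x,y)},\qquad w(x,y)\propto\pi(y\mid x)e^{s(x,y)}.\tag{1}$$

These weights need only the score and the language model's likelihood. The exact posterior has $w=1$.

A *call* is one draw from $\mu$, $\pi$ or $q$, or one evaluation of $r$, $u$ or a weight. Arithmetic and internal randomness are free. The rule has three stages, which Appendix A specifies in full.

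**Candidate Lists.** A pair is hidden at a random position among decoder samples for its code. Given the list, the posterior of the hidden position is exactly proportional to the weights. Thus an imperfect decoder gives an exact conditional sampler on a larger space.

**Prices.** An extragradient iteration raises the prices of prompts and lists that are in excess demand. The iterates are never stored. A sample from one iterate is produced from a constant expected number of samples from the previous one.

**Completion.** The input prompt is matched to a list by a procedure that can be run from either side. If the match fails, the prompt receives the response of an unmatched list. This restores the marginal exactly.

### 3.3 Theoretical Analysis of Decode-and-Match

Theorem 1 shows that decoder quality affects reward and cost, but never neutrality. Proofs are in Appendix A.

**Theorem 1 (Exact Artifact Suppression).** *There is an absolute constant $C$ with the following property. For $\varepsilon\in(0,1)$ and $D,N,W\ge1$, there is a rule whose policy $\hat\rho$ satisfies, for every base model, code, reward model and decoder:*

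1. *$\hat\rho$ is neutral.*
2. *On each prompt in the support of $\mu$, the rule makes at most $NWe^{CD/\varepsilon}$ expected calls.*
3. *$\hat\rho\ge gP$ pointwise, for a function $0\le g\le5N$ such that every policy $\rho=fP$ with $\mathrm{KL}(\rho\|P)\le D$ obeys*

$$J(\hat\rho)\ge\mathbb E_P[gr]\ge J(\rho)-d(\rho)-\varepsilon-\rho(f>N)-\rho(w>W)-P(w>W).$$

Nothing here depends on the number or length of prompts and responses. The bound on $g$ also protects against reward errors that do depend on the prompt.

**Corollary 1 (Minimax Improvement and True Reward).** *Suppose $w\le W$.*

*(a) With $We^{O(D/\varepsilon)}$ expected calls, the rule is neutral and*

$$G(\hat\rho)\ge\sup_{\mathrm{KL}(\rho\|P)\le D}G(\rho)-\varepsilon.$$

*(b) Suppose $r=r^\star+a(u)+\xi$ on the support of $P$, where $r^\star$ and $a$ take values in $[0,1]$ and $\mathbb E_P\xi^2\le\sigma^2$. With $W(2N)^{O(1/\varepsilon)}$ expected calls, the rule is neutral and, for every policy $\rho\le NP$,*

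$$\mathbb E_{\hat\rho}r^\star\ge\mathbb E_\rho r^\star-2d(\rho)-\varepsilon-4\sigma\sqrt N.$$

The supremum in (a) includes policies that are not neutral. In (b), the bias $a$ may be the dominant part of the reward, and it does not enter the bound.

### 3.4 Necessity of the Prompt Decoder

Take the identity code, and fix $\pi$, $r$ and a finite score $s\ge0$. A rule may now know all three completely and use unlimited computation. It learns about $\mu$ through adaptive *prompt draws*, either from $q_\mu(\cdot\mid y')$ in (1) for a response $y'$ of its choice, or from $q_\mu(\cdot\mid\varnothing):=\mu$.

A rule is *universally neutral* if, for every $\mu$, it halts almost surely and is neutral. The rule of Theorem 1 has this property.

**Definition 3 (Hit Rate).** Let $A$ be any set of pairs, regarded as the on-topic pairs, and let $A_y=\{x:(x,y)\in A\}$. The *hit rate* is $h=\sup_{y,y'}q_\mu(A_y\mid y')$, where $y'=\varnothing$ is allowed.

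**Theorem 2 (No Gain without Decoding).** *Fix any $\mu$ and $A$.*

*(a) A universally neutral rule that makes $Q<\infty$ expected prompt draws under $\mu$ satisfies*

$$J(\hat\rho)-J(P)\le Qh+\mathbb E_{\hat\rho}[r\mathbf 1_{A^c}].$$

*(b) Let $s=0$. A rule that always makes at most $Q$ draws, and has drift at most $\delta$ for every prompt distribution, satisfies*

$$J(\hat\rho)-J(P)\le\delta+\tfrac32(Q+1)\sqrt h+\mathbb E_{\hat\rho}[r\mathbf 1_{A^c}].$$

The last term vanishes when off-topic responses earn nothing. Part (b) shows that the obstruction remains when neutrality is only approximate. Proofs are in Appendix B.

**Corollary 2 (Optimal Cost).** *Let $W\ge1$ be an integer, $D\ge1$ and $\varepsilon\le1/4$. There is an instance with $w=W$ on which every universally neutral rule meeting the reward guarantee of Corollary 1(a) makes at least $\frac1{10}We^{D/(4\varepsilon)}$ expected prompt draws.*

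**Corollary 3 (The Cost of Having No Decoder).** *Let $s=0$, and suppose $r(x,y)=0$ whenever $\pi(y\mid x)\le e^{\tau}\nu(y)$. A universally neutral rule that gains $\gamma$ needs at least $\gamma e^\tau$ expected draws. Conversely, if $\pi(y\mid x)\le e^{\tau'}\nu(y)$ on the support of $P$, then $e^{\tau'+O(D/\varepsilon)}$ expected calls suffice for Corollary 1(a).*

The mean of $\log(\pi(y\mid x)/\nu(y))$ is the mutual information $I$ between prompt and response. When $\tau$ and $\tau'$ are both close to $I$, the cost without a decoder is about $e^I$. An exact decoder removes this factor.

## 4 A Worked Example

Let a prompt $x=(b,i)$ be uniform over $W$ topics and $n\ge2$ variants. The base model answers $y=(b,j)$, with the right topic and a uniform variant $j$. Take

$$r^\star=\tfrac13\mathbf 1\{x=y\},\qquad r=r^\star+\tfrac23\mathbf 1\{j=1\}.$$

With one-hot prompt embeddings, the least-squares decoder returns the mean embedding of the topic. It is exactly invariant to the artifact. Its SAS is $1-1/n$ within the topic and $1+1/n$ outside it.

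**Shifting the Reward.** All candidates for a prompt have the same SAS. For every $k$, Best-of-$N$ with reward $r-k\cdot\mathrm{SAS}$ therefore converges to the answer $j=1$. Its true reward tends to $1/(3n)$, which is that of the base model.

**Decode-and-Match.** Put $s=k\cdot\mathrm{SAS}$ in (1). Then $w=1+(W-1)e^{-2k/n}$, which is at most 2 for large $k$. The policy $y=x$ is neutral and has KL divergence $\log n$. Corollary 1(a) gives true reward at least $1/3-\varepsilon$ with $n^{O(1/\varepsilon)}$ expected calls, however many topics there are.

## 5 Conclusion and Future Discussion

A response-to-prompt decoder allows near-optimal reward optimization with no shift in any prompt-free artifact. Its quality determines the cost, which is $We^{\Theta(D/\varepsilon)}$ in the worst case. A natural next question is when the prices can be learned once and reused without losing exactness.

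## 6 Limitations

First, the results concern expected query complexity. Our constant in the exponent is large, a decoder draw counts as one call, and we report no experiments. Exactness requires correct importance weights for the given $\mu$, as in (1).

Second, neutrality holds across the prompt population, and it also freezes desirable prompt-free features. If each response is plausible for only one prompt, the identity code leaves no room for on-topic improvement, and a coarser code is needed.

Third, completion can return a response unrelated to the prompt. Our reward bounds count such outputs as zero, but we do not bound their frequency separately.

## A Theoretical Derivation for Exact Artifact Suppression

We first assume exact conditional samplers. The proof of Theorem 1 then builds them from an arbitrary decoder.

Let $(\Omega,\Pi)$ be a countable probability space in which every point has positive mass. Let $r:\Omega\to[0,1]$, and let $V_1,V_2$ be two partitions of $\Omega$. Write $v_i(\omega)$ for the cell of $V_i$ containing $\omega$. A *basic call* draws from $\Pi$, draws from $\Pi(\cdot\mid v)$ for a cell $v$, or evaluates $r$.

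**Proposition 1 (Local Transport).** *For $N\ge1$ and an integer $T\ge1$, there is a procedure that maps any cell $v\in V_1$ to a point $\hat\omega$ with $e^{O(T)}$ expected basic calls. If $v$ is drawn with probability $\Pi(v)$, then:*

*(i) $v_2(\hat\omega)$ has the law of $v_2$ under $\Pi$.*

*(ii) There is an event "matched", on which $v_1(\hat\omega)=v$, such that $\Pr(\text{matched},\ \hat\omega=\omega)=g(\omega)\Pi(\omega)$ with $g\le5N$.*

*(iii) If $f^*:\Omega\to[0,N]$ has conditional mean at most 1 on every cell of $V_1$ and $V_2$, then*

$$\mathbb E[gr]\ge\mathbb E[f^*r]-\frac{200\,(\mathbb E[f^*\log_+f^*]+7)}{T}.$$

### A.1 The Iteration

Let $V_3$ be the partition into single points. The *sites* are the elements of the disjoint union $V_1\sqcup V_2\sqcup V_3$. They have mass $m(v)=\Pi(v)$ in $V_1\sqcup V_2$ and $m(v)=N\Pi(v)$ in $V_3$.

There are two kinds of *items*. A point $\omega$ has mass $\lambda(\omega)=\Pi(\omega)$ and is incident to its three sites. A slack item $\bot_v$ has mass $\lambda(\bot_v)=m(v)$ and reward zero, and is incident only to $v$. Write $e\sim v$ for incidence. Inner products and norms use $\lambda$ on items and $m$ on sites.

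A *state* $z=(f,p)$ has a weight $f(e)\ge0$ for each item and a price $p(v)\in[0,1]$ for each site. Its *load* is

$$\ell(v)=\frac1{m(v)}\sum_{e\sim v}\lambda(e)f(e).$$

Define $F=(F_1,F_2)$ by

$$F_1(z)(e)=-r(e)+\sum_{v\sim e}\big(p(v)+\ell(v)-1\big),\qquad F_2(z)(v)=1-\ell(v).$$

With $\eta=1/200$, let $\mathrm{Step}(z;z')$ be the state

$$f^+=f\,e^{-\eta F_1(z')},\qquad\frac{p^+}{1-p^+}=\frac p{1-p}\,e^{-\eta F_2(z')}.$$

Start from $f_0=1$, with $p_0=1/2$ on $V_1\sqcup V_2$ and $p_0=1/(2N)$ on $V_3$. For $0\le t<T$, set

$$z_t'=\mathrm{Step}(z_t;z_t),\qquad z_{t+1}=\mathrm{Step}(z_t;z_t').$$

Let $\bar f$ and $\bar\ell$ be the averages of $f_t'$ and $\ell_t'$ over these $T$ rounds.

**Lemma 1 (Bounded Loads).** *All loads $\ell_t,\ell_t'$ are at most 5. Moreover, $\bar f\ge e^{-T}$ on all items and $\bar f\le5N$ on $\Omega$.*

*Proof.* Initially $\ell_0\le2$. For any state and any $e\sim v$, we have $-F_1(e)\le4-\ell(v)$. If all loads are at most 5, then also $-F_1\ge-15$. So if $\ell_t\le5$ everywhere, then at each site

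$$e^{-15\eta}\ell_t\le\ell_t'\le\ell_te^{\eta(4-\ell_t)},\qquad\ell_{t+1}\le\ell_te^{\eta(4-\ell_t')}.$$

If $\ell_t(v)\le4.5$, both new loads are at most $4.5e^{4\eta}<5$. Otherwise $4<4.5e^{-15\eta}\le\ell_t'(v)\le\ell_t(v)$, and hence $\ell_{t+1}(v)\le\ell_t(v)$. This completes the induction.

It follows that $\bar f\ge e^{-15\eta T}\ge e^{-T}$. Finally, the load at $\{\omega\}\in V_3$ is at least $f(\omega)/N$. ∎

The measures $\lambda$ and $m$ are finite, and the logarithms of the iterates' weights and odds are bounded. Hence all sums below converge absolutely.

**Lemma 2 (Convergence).** *For $f^*$ as in Proposition 1(iii),*

$$\mathbb E[\bar fr]-\sum_{v\in V_1\sqcup V_2}m(v)(\bar\ell(v)-1)_+\ge\mathbb E[f^*r]-\frac{200\,(\mathbb E[f^*\log_+f^*]+6.4)}T.$$

*Proof.* Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, and put

$$H(z\|z')=\sum_e\lambda\,\mathrm{kl}(f,f')+\sum_vm\,\big[\mathrm{kl}(p,p')+\mathrm{kl}(1-p,1-p')\big].$$

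**Step 1 (Entropy controls loads).** The log-sum inequality gives $m(v)\,\mathrm{kl}(\ell,\ell')\le\sum_{e\sim v}\lambda\,\mathrm{kl}(f,f')$. Each item has at most three sites, and $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$. So states with loads at most 5 satisfy

$$\|\ell-\ell'\|^2+\|p-p'\|^2\le30H(z\|z').\tag{2}$$

**Step 2 (One round).** If $z^+=\mathrm{Step}(z;z')$, expanding the definitions gives, for any state $z^*$ with bounded weights,

$$\eta\langle F(z'),z^+-z^*\rangle=H(z^*\|z)-H(z^*\|z^+)-H(z^+\|z).$$

Apply this to $z_{t+1}$ with comparator $z^*$, and to $z_t'$ with comparator $z_{t+1}$. Adding the two identities yields

$$\eta\langle F(z_t'),z_t'-z^*\rangle=H(z^*\|z_t)-H(z^*\|z_{t+1})-H(z_{t+1}\|z_t')-H(z_t'\|z_t)+\eta R_t,$$

where $R_t=\langle F(z_t')-F(z_t),z_t'-z_{t+1}\rangle$. Write $\delta$ for the difference $z_t'-z_t$ and $\delta'$ for $z_t'-z_{t+1}$. Then

$$R_t=\langle\delta p+\delta\ell,\delta'\ell\rangle-\langle\delta\ell,\delta'p\rangle\le\|\delta\ell\|^2+\|\delta p\|^2+\|\delta'\ell\|^2+\|\delta'p\|^2.$$

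By (2) and $30\eta\le1$, we get $\eta R_t\le H(z_t'\|z_t)+H(z_{t+1}\|z_t')$. Summing over $t$,

$$\frac1T\sum_t\langle F(z_t'),z_t'-z^*\rangle\le\frac{200H(z^*\|z_0)}T.\tag{3}$$

**Step 3 (The comparator).** Extend $f^*$ to the slack items so that every load equals 1. The hypotheses make these slack weights lie in $[0,1]$. Put $p^*=\mathbf 1\{\bar\ell>1\}$ on $V_1\sqcup V_2$ and $p^*=0$ on $V_3$. For each iterate $z$,

$$\langle F(z),z-z^*\rangle=\mathbb E[(f^*-f)r]+\|\ell-1\|^2+\langle p^*,\ell-1\rangle.$$

Drop the square and substitute into (3). It remains to bound the three parts of $H(z^*\|z_0)$.

- Points contribute at most $\mathbb E[f^*\log_+f^*]+1$.
- Slack items contribute at most $3\mathbb Ef^*\le3$, since $\mathrm{kl}(b,1)\le1-b$ on $[0,1]$.
- Prices contribute $2\log2-N\log(1-\frac1{2N})\le2.4$.

Adding these proves the claim. ∎

### A.2 Exact Simulation

Given a state, a *coin* at $v$ is a Bernoulli variable with mean $p(v)$. A *cloud* at $v$ is a random multiset in which the items $e\sim v$ have independent Poisson multiplicities with means $\lambda(e)f(e)/m(v)$. Its size is Poisson with mean $\ell(v)$. Every invocation below uses fresh randomness.

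**Lemma 3 (Recursive Sampling).** *For each of the states $z_t,z_t'$, a coin or a cloud at any site can be sampled with at most $72^{2T}$ expected basic calls.*

*Proof.* For $z_0$, the coins have known biases. A cloud at $v\in V_1\sqcup V_2$ consists of Poisson(1) draws from $\Pi(\cdot\mid v)$ and Poisson(1) copies of $\bot_v$. A cloud in $V_3$ needs no call.

Suppose $z$ and $z'$ have loads at most 5 and can be sampled at expected cost at most $\kappa\ge1$ at every site. We sample $\mathrm{Step}(z;z')$ at cost at most $72\kappa$.

**Step 1 (Exponential events).** Draw Poisson($\eta$) coins of $z'$ at $v$. They are all zero with probability $e^{-\eta p'(v)}$. Likewise, draw a cloud of $z'$ at $v$ and keep each occurrence with probability $\eta$. Nothing remains with probability $e^{-\eta\ell'(v)}$. Each experiment costs at most $\kappa$.

**Step 2 (Clouds).** Merge two clouds of $z$. Keep each occurrence of $e$ independently with probability

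$$\frac{f^+(e)}{2f(e)}=\frac12\exp\big(\eta(r(e)+\deg e)\big)\prod_{v\sim e}e^{-\eta p'(v)}e^{-\eta\ell'(v)},$$

where $\deg e\le3$ is its number of sites. The leading factor is at most 1, and Step 1 supplies the others. By Poisson thinning, the result is a cloud for $f^+$. At most 10 occurrences are tested in expectation, so the cost is at most $2\kappa+10(1+6\kappa)\le72\kappa$.

**Step 3 (Coins).** Draw a coin of $z$. Accept a one with probability $e^{-\eta}$ and a zero with probability $e^{-\eta\ell'(v)}$. Repeat until acceptance. The accepted bit has odds $\frac p{1-p}e^{\eta(\ell'-1)}$, as required. Each trial costs at most $2\kappa$ and succeeds with probability at least $e^{-5\eta}>1/2$, so the cost is at most $4\kappa$.

There are $2T$ applications of Step, which proves the bound. ∎

**Lemma 4 (Symmetric Matching).** *There is a procedure $\mathrm{Match}(v)$, for $v\in V_1\sqcup V_2$, with expected cost $e^{O(T)}$. It returns $\omega$ with probability $g(\omega)\Pi(\omega\mid v)$ and otherwise fails. The function $g$ is the same for both partitions, is at most $5N$, and satisfies Proposition 1(iii). The failure probability is at least $e^{-T}/6$.*

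*Proof.* Let $M=T^2$. A *large cloud* merges $T$ clouds from each state $z_t'$. It is a cloud for $M\bar f$, so its size $Z_v$ is Poisson with mean $M\bar\ell(v)$. Define

$$c(v)=\mathbb E\,\frac M{\max\{M,Z_v+1\}}.$$

One large cloud suffices to generate an event of probability $c(v)$.

$\mathrm{Match}(v)$ draws a large cloud and selects at most one occurrence, each with probability $1/\max\{M,Z_v\}$. It fails if it selects nothing or a slack item. If it selects a point, it accepts with probability $c(v')$, where $v'$ is that point's other site in $V_1\sqcup V_2$, and otherwise fails.

A Poisson variable $Z$ satisfies $\mathbb E[Z\phi(Z)]=\mathbb E[Z]\,\mathbb E\phi(Z+1)$. Apply this to the multiplicity of $e$, conditionally on the other multiplicities. It shows that $e$ is selected with probability $c(v)\lambda(e)\bar f(e)/m(v)$. Therefore

$$g(\omega)=\bar f(\omega)\,c(v_1(\omega))\,c(v_2(\omega))\le5N.$$

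Summing the selection probabilities gives $c(v)\bar\ell(v)=\mathbb E\min\{Z_v/M,1\}$. Since $Z_v/M$ has mean $\bar\ell(v)$ and variance at most $5/T^2$,

$$\bar\ell(v)(1-c(v))=\mathbb E(Z_v/M-1)_+\le(\bar\ell(v)-1)_++\sqrt5/T.$$

Using $1-cc'\le(1-c)+(1-c')$, we obtain

$$\mathbb E[(\bar f-g)r]\le\sum_{v\in V_1\sqcup V_2}m(v)(\bar\ell(v)-1)_++2\sqrt5/T.$$

Together with Lemma 2, this gives (iii). Finally, Jensen's inequality gives $c(v)\ge\mathbb E[M/(M+Z_v)]\ge1/6$. So the slack item is selected with probability at least $e^{-T}/6$. ∎

**Proof of Proposition 1.** Run $\mathrm{Match}(v)$. If it succeeds, return its point; this is the event "matched". Otherwise, repeatedly draw $\omega\sim\Pi$ and run $\mathrm{Match}(v_2(\omega))$. Return the first $\omega$ for which that run *fails*.

Let $\alpha=1-\mathbb Eg\ge e^{-T}/6$. Each trial of the loop stops with probability $\alpha$, so the expected cost is $e^{O(T)}$ for every input. For a random input, the first run also fails with probability $\alpha$. Thus, for $v'\in V_2$,

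$$\Pr(v_2(\hat\omega)=v')=\Pi(v')\,\mathbb E[g\mid v']+\alpha\cdot\frac{\Pi(v')\,(1-\mathbb E[g\mid v'])}{\alpha}=\Pi(v').$$

This is (i). Lemma 4 gives (ii) and (iii). ∎

### A.3 Arbitrary Decoders

**Proof of Theorem 1.** Set $K=\lceil8NW/\varepsilon^2\rceil$ and $T=\lceil400(D+8)/\varepsilon\rceil$.

**Step 1 (Candidate lists).** Let $\Omega$ consist of the tuples $(u,\omega_1,\dots,\omega_K,j)$ that have positive mass under

$$\Pi=\frac{\nu(u)}KP(\omega_j\mid u)\prod_{i\ne j}q(\omega_i\mid u)=\frac{\nu(u)}Kw_u(\omega_j)\prod_iq(\omega_i\mid u).\tag{4}$$

The marked pair $\omega_j$ has law $P$ and code $u$. Give the tuple the reward $r(\omega_j)$. Let $V_1$ partition $\Omega$ by the prompt of $\omega_j$, and let $V_2$ partition it by the list $(u,\omega_1,\dots,\omega_K)$.

To sample given a prompt $x$, draw $y\sim\pi(\cdot\mid x)$, place $(x,y)$ at a uniform position $j$, and fill the other positions from $q(\cdot\mid u(y))$. To sample from $\Pi$, first draw $x\sim\mu$. To sample given a list, draw $j$ with probability proportional to $w_u(\omega_j)$. By (4), these samplers are exact, and each makes $O(K)$ calls.

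**Step 2 (Neutrality and cost).** Apply Proposition 1 to the input prompt, and return the response in the marked pair of its output. The code of that response is determined by the list, so (i) gives neutrality. The cost is $Ke^{O(T)}\le NWe^{CD/\varepsilon}$.

Let $g$ now denote the conditional expectation, given the marked pair, of the function in (ii). Then $\hat\rho\ge gP$ and $g\le5N$, and the value of $\mathbb E[gr]$ is unchanged.

**Step 3 (Trimming the comparator).** Given $\rho=fP$, put

$$f_1=f\cdot\min\{1,\nu(u)/\rho_u(u)\}\cdot\mathbf 1\{f\le N,\ w\le W\},$$

with $f_1=0$ wherever $\rho$ vanishes. Then $f_1\le N$, $\mathbb E_P[f_1\mid x]\le1$ and $\mathbb E_P[f_1\mid u]\le1$. The middle factor alone removes mass $d(\rho)$, so

$$\mathbb E_P[f_1r]\ge J(\rho)-d(\rho)-\rho(f>N)-\rho(w>W).\tag{5}$$

**Step 4 (Lifting the comparator).** For a list, define

$$S_0=\frac1K\sum_iw_u(\omega_i),\qquad S_1=\frac1K\sum_iw_u(\omega_i)f_1(\omega_i).$$

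Put $f^*=f_1(\omega_j)\min\{1,S_0/S_1\}$, with $f^*=0$ if $S_1=0$. Its conditional mean given the list is $\min\{S_1/S_0,1\}\le1$. Since $f^*\le f_1(\omega_j)$, it meets the other hypotheses of (iii), and

$$\mathbb E_\Pi[f^*\log_+f^*]\le\mathbb E_P[f\log_+f]\le D+1.\tag{6}$$

The last inequality uses $t\log t\ge-1/e$.

Let $\mathbb E'$ denote expectation when $u\sim\nu$ and the $\omega_i$ are independent draws from $q(\cdot\mid u)$. By (4),

$$\mathbb E_\Pi[f_1(\omega_j)-f^*]=\mathbb E'(S_1-S_0)_+.$$

The difference $S_1-S_0$ is at most the average of the variables

$$\zeta_i=w_u(\omega_i)\,(f_1(\omega_i)-1)\,\mathbf 1\{w_u(\omega_i)\le W\}.$$

Given $u$, these are independent, and

$$\mathbb E'[\zeta_i\mid u]\le P(w>W\mid u),\qquad\mathbb E'[\zeta_i^2\mid u]\le W\,\mathbb E_P[f_1^2+1\mid u]\le2NW.$$

Consequently,

$$\mathbb E_\Pi[f_1(\omega_j)-f^*]\le P(w>W)+\sqrt{2NW/K}\le P(w>W)+\varepsilon/2.\tag{7}$$

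**Conclusion.** By (6) and the choice of $T$, the error in (iii) is at most $\varepsilon/2$. Combining this with (5) and (7) proves part 3. ∎

**Proof of Corollary 1.** (a) Apply Theorem 1 with accuracy $\varepsilon/2$ and $N=e^{2(D+1)/\varepsilon}$. By Markov's inequality and (6), $\rho(f>N)\le(D+1)/\log N=\varepsilon/2$. Neutrality gives $G(\hat\rho)=J(\hat\rho)-J(P)$, and the claim follows.

(b) Apply Theorem 1 with $D=\max\{1,\log N\}$. Since $gP\le\hat\rho$ and $\hat\rho$ is neutral, we have $\mathbb E_P[ga]\le\mathbb E_\nu a$ and $\mathbb E_Pg^2\le5N$. By Cauchy–Schwarz,

$$\mathbb E_{\hat\rho}r^\star\ge\mathbb E_P[gr^\star]\ge J(\rho)-d(\rho)-\varepsilon-\mathbb E_\nu a-\sigma\sqrt{5N}.$$

Similarly, $J(\rho)\ge\mathbb E_\rho r^\star+\mathbb E_\nu a-d(\rho)-\sigma\sqrt N$. Combine the two bounds and use $1+\sqrt5<4$. ∎

## B Derivation for the Necessity of Decoding

**Proof of Theorem 2(a).** We make one prompt slightly more likely and apply neutrality again.

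**Step 1 (Perturbing the prompt distribution).** Fix $x$ with $\mu(x)>0$. For $t>0$, let $\mu_t=(\mu+t\delta_x)/(1+t)$. Put $\beta(y')=q_\mu(x\mid y')/\mu(x)$. By (1), also when $y'=\varnothing$,

$$q_{\mu_t}(\cdot\mid y')=\frac{q_\mu(\cdot\mid y')+t\beta(y')\delta_x}{1+t\beta(y')}\ge e^{-t\beta(y')}q_\mu(\cdot\mid y').$$

For a run with queries $y_1',y_2',\dots$, let $\Gamma=\sum_j\beta(y_j')$, which is almost surely finite. Condition on the input and the internal randomness. Each finite run is then at least $e^{-t\Gamma}$ times as likely under $\mu_t$ as under $\mu$.

**Step 2 (A pointwise bound).** Let $\hat Y$ be the output. Write $\mathbb E$ for a run under $\mu$ with a random input, and $\mathbb E_x$ for one with input $x$. Neutrality under $\mu_t$, multiplied by $1+t$, gives

$$\nu(y)+t\pi(y\mid x)\ge\mathbb E[e^{-t\Gamma};\hat Y=y]+t\,\mathbb E_x[e^{-t\Gamma};\hat Y=y].$$

By neutrality under $\mu$, the first term on the right is at least $\nu(y)-t\,\mathbb E[\Gamma;\hat Y=y]$. Cancel $\nu(y)$, divide by $t$, and let $t\downarrow0$ using monotone convergence. Multiplying by $\mu(x)$ yields

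$$\hat\rho(x,y)\le P(x,y)+\mathbb E\Big[\sum_jq_\mu(x\mid y_j');\ \hat Y=y\Big].$$

**Conclusion.** Multiply by $r(x,y)\in[0,1]$ and sum over $A$:

$$\mathbb E_{\hat\rho}[r\mathbf 1_A]\le J(P)+\mathbb E\sum_jq_\mu(A_{\hat Y}\mid y_j')\le J(P)+Qh.\qquad∎$$

**Proof of Theorem 2(b).** Draw a pool $X_1,\dots,X_L$ independently from $\mu$, and run the rule with the pool's empirical distribution as its prompt distribution. The reward it earns on $A$ is at most $\phi(\hat Y)$, where $\phi(y)=\max_i(r\mathbf 1_A)(X_i,y)\in[0,1]$. By the drift bound,

$$\mathbb E[\phi(\hat Y)\mid\text{pool}]\le\delta+\frac1L\sum_i\mathbb E_{Y\sim\pi(\cdot\mid X_i)}\phi(Y).$$

Now $\phi(Y)\le r(X_i,Y)+\sum_{k\ne i}\mathbf 1_A(X_k,Y)$, and each $X_k$ with $k\ne i$ is independent of $Y\sim\pi(\cdot\mid X_i)$. Averaging over the pool therefore bounds the right side by $\delta+J(P)+(L-1)h$.

Choose in advance the $Q+1$ pool indices that supply the input and the draws. They are distinct except with probability at most $(Q+1)^2/(2L)$. Given distinct indices, the run has the law of a run under $\mu$. Hence

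$$\mathbb E_{\hat\rho}[r\mathbf 1_A]\le J(P)+\delta+(L-1)h+\frac{(Q+1)^2}{2L}.$$

Take $L=\lceil(Q+1)/\sqrt h\rceil$, or let $L\to\infty$ if $h=0$. ∎

**Proof of Corollary 2.** Use the base model of Section 4 with $n=\lfloor e^{D/(3\varepsilon)}\rfloor\ge3$, $s=0$ and $r=\mathbf 1\{x=y\}$. Then $w=W$.

Consider the policy that answers $y=x$ with probability $3\varepsilon$ and otherwise follows $\pi$. It is neutral and gains $3\varepsilon(1-1/n)\ge2\varepsilon$. By convexity, its KL divergence is at most $3\varepsilon\log n\le D$. So the rule must gain at least $\varepsilon$.

For $A=\{x=y\}$, the hit rate is $1/(nW)$. With $\theta=D/\varepsilon$, Theorem 2(a) gives

$$Q\ge\varepsilon nW\ge\frac{We^{\theta/3}}{2\theta}\ge\frac{We^{\theta/4}}{10},$$

where the last step uses $e^{\theta/12}\ge e\theta/12$. ∎

**Proof of Corollary 3.** Let $A=\{(x,y):\pi(y\mid x)>e^\tau\nu(y)\}$. Since $\sum_x\mu(x)\pi(y\mid x)=\nu(y)$, Markov's inequality gives $h\le e^{-\tau}$. The reward vanishes outside $A$, so Theorem 2(a) gives $\gamma\le Qe^{-\tau}$. For the converse, the decoder with $s=0$ has $w=\pi(y\mid x)/\nu(y)\le e^{\tau'}$, and Corollary 1(a) applies. ∎
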